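# The Exact Price of Approximate Inference in Posterior Sampling Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling reinforcement learning (PSRL) is usually run with an approximate posterior. Existing general bounds charge an episode with KL error $\varepsilon$ a regret of order $B\sqrt\varepsilon$, where $B$ is the largest possible return. We show that the worst-case price is $B(1-e^{-\varepsilon})$. This is a quadratic improvement, and its constant is optimal. The bound holds for every prior and every adaptive approximation, under the same condition as the theorem of Wang, Chen and Murphy (2023). It follows that KL error $k^{-1/2}$ in episode $k$ preserves $\sqrt K$ regret over $K$ episodes, whereas earlier bounds ask for $k^{-1}$. No slower polynomial decay suffices in general. We also prove that approximate PSRL attains the minimax rates in tabular and linear mixture MDPs under arbitrary priors, with the same optimal coefficient on the inference error.

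## 1. Introduction

PSRL (Strens, 2000; Osband et al., 2013) plays each policy with its posterior probability of being optimal. Exact inference is rarely available, so in episode $k$ the agent samples from an approximation $q_k$ of the true posterior $p_k$ over optimal policies.

Wang et al. (2023, Theorem 1) bound the resulting Bayesian regret by

$$
B\sqrt{CK\,\mathbb H(\pi^\star)}+2B\sum_{k=1}^K\sqrt{\mathbb E\,\mathbf d_{\rm KL}(q_k\|p_k)}. \tag{1}
$$

Here $C$ is an information-ratio constant and $\mathbb H(\pi^\star)$ is the prior entropy of the optimal policy. The square root of the error also appears in the Hellinger bound of Qin et al. (2022) and in the Langevin analysis of Jorge et al. (2025). For exact inference, Goo & Hong (2026) recently established minimax rates under arbitrary priors. They list approximate inference as an open direction.

An inference error can do harm in two ways. It can select a poor policy, and it can withhold exploration that later episodes need. We show that both effects together cost only the first power of the divergence. Our contributions are as follows.

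1. We replace the second term of (1) by at most $B\sum_k\mathbb E[1-e^{-\mathbf d_{\rm KL}}]$, with the divergence taken in either direction and with no new assumption (Theorem 1).
2. We show that this term is optimal, including its constant, and that $k^{-1/2}$ is the critical decay rate of the error (Proposition 1).
3. We combine the optimal error term with the minimax rates $\tilde{\mathcal O}(\sqrt{H^3SAK})$ for tabular MDPs and $\tilde{\mathcal O}(d\sqrt{H^3K})$ for linear mixture MDPs (Theorems 2 and 3).

## 2. Preliminary and Backgrounds

**Notation.** An MDP $\mathcal M$ with horizon $H$ is drawn from a prior. Its transitions and rewards may depend on the stage, and all models share one initial distribution. Rewards lie in $[0,R_{\max}]$, and $B=HR_{\max}$. We write $V^{\mathcal M}_\pi$ for the expected return of $\pi$, and $\pi^\star=\pi(\mathcal M)$ for an optimal policy chosen by a fixed rule. Spaces are standard Borel and maps are measurable. The letter $c$ denotes a universal constant that may change between lines.

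**PSRL under approximate inference.** The history $\mathcal D_k$ consists of the policies and trajectories before episode $k$, and $\mathbb E_k=\mathbb E[\cdot\mid\mathcal D_k]$. Given $\mathcal D_k$, the optimal policy has law $p_k$. The executed policy $\pi^k$ has conditional law $q_k$ and is conditionally independent of $\mathcal M$. Nothing else is assumed about $q_k$. Define

$$
\Delta_k=V^{\mathcal M}_{\pi^\star}-V^{\mathcal M}_{\pi^k},\qquad \mathrm{BR}_K=\sum_{k=1}^K\mathbb E\Delta_k,\qquad I_K=\mathbb I(\pi^\star;\mathcal D_{K+1})\le\mathbb H(\pi^\star).
$$

**Inference error.** We identify distributions with their densities under a common dominating measure, and write $\mathbf d_{\rm H}^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Let

$$
\beta_k=\int\sqrt{p_kq_k},\qquad \delta_k=1-\beta_k^2,\qquad \mathcal E_K=\sum_{k=1}^K\mathbb E\delta_k.
$$

Then $\delta_k\le\mathbf d_{\rm H}^2(p_k,q_k)$. Jensen's inequality also gives

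$$
\delta_k\le1-e^{-\varepsilon_k}\le\varepsilon_k,\qquad \varepsilon_k:=\min\{\mathbf d_{\rm KL}(q_k\|p_k),\ \mathbf d_{\rm KL}(p_k\|q_k)\}. \tag{2}
$$

If the agent plays the optimal policy of a sampled model, data processing bounds $\varepsilon_k$ by either KL divergence between the model posteriors.

The next proposition gives a cost that every general bound must pay.

**Proposition 1.** *Fix $\eta\in(0,1)$. For each item below, there are a prior with two policies and an algorithm for which the statement holds for all $k$ and $K$.*

1. *Given $\varepsilon>0$, we have $\mathbf d_{\rm KL}(q_k\|p_k)=\varepsilon$, $I_K=0$, and*
$$\mathrm{BR}_K=(1-\eta)B\mathcal E_K=(1-\eta)BK(1-e^{-\varepsilon}).$$
2. *Given $\alpha>0$, we have $\mathbf d_{\rm KL}(q_k\|p_k)\le k^{-\alpha}$ almost surely, and*
$$\mathrm{BR}_K=(1-\eta)B\mathcal E_K=\tfrac12(1-\eta)B\textstyle\sum_{k\le K}k^{-\alpha}.$$
3. *Given numbers $\epsilon_k\ge0$, we have $\mathbf d_{\rm KL}(p_k\|q_k)=\epsilon_k$, $I_K=0$, and*
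$$\mathrm{BR}_K=B\mathcal E_K=B\textstyle\sum_{k\le K}(1-e^{-\epsilon_k}).$$

The following construction proves all three items.

**Example 1 (an overlooked policy).** The only decision is the first action, *safe* or *risky*, which leads to an absorbing state. The safe action earns $\eta R_{\max}$ at every step. The risky action earns $\zeta R_{\max}$ at every step, where $\zeta\sim\mathrm{Bernoulli}(\kappa)$ is part of the model.

If $\zeta=1$, the safe action leads with probability $\xi$ to a distinguishable state, which we call a signal. If $\zeta=0$, no signal occurs. The model parameter $\xi$ is independent of $\zeta$.

The algorithm plays safe until it sees a signal and plays risky afterwards. Put $t_k=\kappa\,\mathbb E(1-\xi)^{k-1}$. After a signal, $q_k=p_k$ and there is no regret. With probability $1-\kappa+t_k$, no signal precedes episode $k$, and then

$$
\delta_k=\frac{t_k}{1-\kappa+t_k},\qquad \mathbf d_{\rm KL}(q_k\|p_k)=\log\Big(1+\frac{t_k}{1-\kappa}\Big).
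$$

Thus $\mathbb E\delta_k=t_k$ and $\mathbb E\Delta_k=(1-\eta)Bt_k$.

For item 1, take $\xi=0$ and $\kappa=1-e^{-\varepsilon}$. For item 2, take $\kappa=1/2$ and $-\log(1-\xi)\sim\mathrm{Gamma}(\alpha,1)$, so that $t_k=k^{-\alpha}/2$. For item 3, use a known model with returns $B$ and $0$, and play the worse policy with probability $1-e^{-\epsilon_k}$. ∎

These lower bounds are linear in a small error, while (1) scales with its square root. We now show that the lower bounds are the correct ones.

## 3. Main Results

### 3.1. The optimal dependence on the inference error

Define

$$
W_k(\pi,\pi')=\mathbb E_k[V^{\mathcal M}_\pi\mid\pi^\star=\pi'],\qquad u_k(\pi)=W_k(\pi,\pi),\qquad \mu_k(\pi)=\mathbb E_kV^{\mathcal M}_\pi,
$$

$$
G_k=\int\sqrt{p_kq_k}\,(u_k-\mu_k),\qquad F_k^2=\iint q_k(\pi)p_k(\pi')\big(W_k(\pi,\pi')-\mu_k(\pi)\big)^2.
$$

Let $C$ satisfy $G_k^2\le CF_k^2$ almost surely for every $k\le K$. This is the constant in (1); see Wang et al. (2023, equation 70).

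**Theorem 1.** *For every prior and every sequence of approximate posteriors,*

$$
\mathrm{BR}_K\le(\sqrt C+1)B\sqrt{2KI_K}+B\mathcal E_K. \tag{3}
$$

*In particular,*

$$
\mathrm{BR}_K\le(\sqrt C+1)B\sqrt{2K\,\mathbb H(\pi^\star)}+B\sum_{k=1}^K\mathbb E\big[1-e^{-\varepsilon_k}\big].
$$

**Remark 1.** Suppose that $V^{\mathcal M}_\pi=\langle\psi(\pi),\vartheta(\mathcal M)\rangle$ for bounded maps into $\mathbb R^d$, as holds when there are $d$ policies. Then $G_k$ and $F_k$ are the trace and Hilbert–Schmidt norm of an operator of rank at most $d$, so we may take $C=d$. This is the argument of Russo & Van Roy (2016).

By Proposition 1, the coefficient of the last term cannot be lowered for either direction of KL. In item 3, the bound (3) is an equality.

For fixed $C$ and finite entropy, $\mathbb E\varepsilon_k=\mathcal O(k^{-\alpha})$ with $0<\alpha<1$ now gives regret $\mathcal O(\sqrt K+K^{1-\alpha})$, compared with $\mathcal O(K^{1-\alpha/2})$ from (1). Item 2 shows that the threshold $\alpha=1/2$ is sharp, even on a fixed instance.

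The first term of (3) has a larger numerical constant than that of (1). This loss can be avoided when the error is small.

**Proposition 2.** *In the setting of Theorem 1,*

$$
\sqrt{\mathrm{BR}_K}\le\Big[B\sqrt{I_K/2}\,\big(\sqrt{CK}+\sqrt{\mathcal E_K}\big)\Big]^{1/2}+3\sqrt{B\mathcal E_K}.
$$

*Hence, if $C$ and $\mathbb H(\pi^\star)$ are fixed and $\mathcal E_K=o(\sqrt K)$, then $\mathrm{BR}_K\le B\sqrt{CK\,\mathbb H(\pi^\star)/2}+o(\sqrt K)$.*

### 3.2. Minimax rates under approximate inference

We next replace the problem-dependent first term by the minimax rate. In this subsection $R_{\max}=1$ and the action set is finite. We choose $\pi(\mathcal M)$ to be deterministic, Markov, and optimal from every state and stage. The prior may correlate all components of the model.

**Theorem 2 (tabular MDPs).** *Suppose there are $S$ states and $A$ actions, with unknown transitions and reward distributions. Let $L=\log(6HS^2AK^3)$. For every prior and every sequence of approximate posteriors,*

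$$
\mathrm{BR}_K\le H\mathcal E_K+cL\sqrt{H^3SA\,(K+S\mathcal E_K)}+cH^2S^2AL^2.
$$

*Consequently, for every $\eta\in(0,1]$,*

$$
\mathrm{BR}_K\le(1+\eta)H\mathcal E_K+cL\sqrt{H^3SAK}+c\eta^{-1}H^2S^2AL^2.
$$

In a *linear mixture MDP*, the state space may be infinite and the rewards are known and deterministic. The stage-$h$ transition has density $P_{\theta_h}(y\mid s,a)=\langle\phi(y\mid s,a),\theta_h\rangle$. The known feature map takes values in $\mathbb R^d$ and satisfies $\int\|\phi(y\mid s,a)\|\,dy\le D$. Each $\theta_h$ lies in the compact convex set $\Theta$ of vectors in the unit ball that define valid transition densities. Necessarily $D\ge1$.

**Theorem 3 (linear mixture MDPs).** *For every prior on $\Theta^H$ and every sequence of approximate posteriors,*

$$
\mathrm{BR}_K\le H\mathcal E_K+c\,d\sqrt{H^3K}\,\log(2HKD).
$$

The rates $\sqrt{H^3SAK}$ and $d\sqrt{H^3K}$ match the lower bounds of Domingues et al. (2021) and Zhou et al. (2021). The coefficient of $\mathcal E_K$ is optimal in both classes, by item 3 of Proposition 1. When $\mathcal E_K=0$, we recover the rates of Goo & Hong (2026).

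## 4. Related Works

**Approximate posterior sampling.** Qin et al. (2022) introduced the weights $\sqrt{p_kq_k}$ into the information-ratio method of Russo & Van Roy (2016). Their error term for linear bandits is proportional to $\sum_k(\mathbb E\,\mathbf d_{\rm H}^2)^{1/2}$. Wang et al. (2023) use the same decomposition for MDPs. We keep their quantities $G_k$ and $F_k$, and replace the decomposition by Lemma 1.

Jorge et al. (2025) charge $\mathcal O(B\sqrt{\varepsilon_k})$ per episode and accordingly ask for $\varepsilon_k=\mathcal O(1/k)$. Ishfaq et al. (2024) measure sampling error in total variation. Phan et al. (2019) show that a constant divergence can cause linear regret, and Mazumdar et al. (2020) give a lower bound for polynomially decaying total variation error. Example 1 is in the spirit of these constructions. Huang et al. (2024) obtain sublinear regret in linear bandits under constant error by bounding two $\alpha$-divergences at once, which is a different assumption.

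**Second-order change of measure.** Bounds that are linear in a squared distance are known for contextual bandits (Foster & Krishnamurthy, 2021) and for imitation of a deterministic expert (Foster et al., 2024). Our setting adds a difficulty: the distribution being imitated has regret of its own, which must be controlled using the imitator's data.

**Minimax analyses.** The empirical reference and the variance bound for a difference of value functions, used for Theorem 2, come from Goo & Hong (2026). They build on the total-variance method of Azar et al. (2017). Theorem 3 draws on the Hellinger-based analysis of Z. Wang et al. (2024), the shrinkage argument for universal portfolios (Blum & Kalai, 1999), and uncertainty-weighted elliptical potentials (Zhou & Gu, 2022).

## 5. Summary and Future Works

The worst-case price of approximate inference in PSRL is $B(1-\beta_k^2)$ per episode, and it can be combined with minimax rates. Our bounds take the inference error as given. Controlling that error for deep ensembles remains open. We also do not claim that the lower-order terms in Theorem 2 are optimal.

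## A. Theoretical Analysis

We write $Pf$ and $\sigma_P(f)$ for the mean and standard deviation of $f$ under $P$. The supporting lemmas are proved in Section A.6.

### A.1. Proof of Theorem 1

Lemma 1 gives $\mathbb E_k\Delta_k\le B\delta_k+2\beta_kG_k+2F_k$. Since $\beta_kG_k\le\sqrt C F_k$, Cauchy–Schwarz yields

$$
\mathrm{BR}_K\le B\mathcal E_K+2(\sqrt C+1)\Big(K\sum_k\mathbb EF_k^2\Big)^{1/2}.
$$

By Lemma 2, the sum is at most $B^2I_K/2$. This proves (3), and the second claim follows from (2). ∎

### A.2. Proof of Proposition 2

Fix a history and drop the index $k$. Put $v=\int pu$ and $\bar\Delta=\mathbb E_k\Delta_k$. The function $v-\mu$ lies in $[0,B]$ and has $q$-mean $\bar\Delta$. Both $\sqrt p-\beta\sqrt q$ and $\sqrt q-\beta\sqrt p$ have squared $L^2$ norm $\delta$. Hence

$$
\begin{aligned}
G&=\beta\bar\Delta+\int(\sqrt p-\beta\sqrt q)\sqrt q\,(v-\mu)+\int(\sqrt q-\beta\sqrt p)\sqrt p\,(u-v)\\
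&\ge\beta\bar\Delta-\sqrt{\delta B\bar\Delta}-\sqrt\delta\,\sigma_p(u).
\end{aligned}
$$

Let $\bar W(\pi')=\int q(\pi)W(\pi,\pi')\,d\pi$. Jensen's inequality gives $\sigma_p(\bar W)\le F$. The function $u-\bar W$ lies in $[0,B]$ and has $p$-mean $\bar\Delta$. Therefore $\sigma_p(u)\le F+\sqrt{B\bar\Delta}$.

Since $(1-\beta)\bar\Delta\le\delta\bar\Delta\le\sqrt{\delta B\bar\Delta}$, we obtain

$$
\bar\Delta\le(\sqrt C+\sqrt\delta)F+3\sqrt{\delta B\bar\Delta}.
$$

Take expectations and sum. By Cauchy–Schwarz and Lemma 2,

$$
\mathrm{BR}_K\le B\sqrt{I_K/2}\,\big(\sqrt{CK}+\sqrt{\mathcal E_K}\big)+3\sqrt{B\mathcal E_K\,\mathrm{BR}_K}.
$$

Finally, $z\le a+b\sqrt z$ implies $\sqrt z\le\sqrt a+b$. ∎

### A.3. Auxiliary models

The following objects are used only in the analysis. From now until the end of Section A.5, $B=H$.

When $p_k(\pi^k)>0$, use fresh randomness to draw $\mathcal M_k$ from the law of $\mathcal M$ given $\mathcal D_k$ and $\pi^\star=\pi^k$. Then $\pi(\mathcal M_k)=\pi^k$ almost surely. Otherwise, let $\mathcal M_k$ be any fixed model.

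Let $\mathcal C_k$ be sets of models, determined by $\mathcal D_k$, such that

$$
\mathbb P(\mathcal M\notin\mathcal C_k)\le K^{-2}. \tag{4}
$$

Define

$$
\chi_k=\mathbf 1\{p_k(\pi^k)>0,\ \mathcal M\in\mathcal C_k,\ \mathcal M_k\in\mathcal C_k\},
$$

$$
Z_k=V^{\mathcal M_k}_{\pi^k}-V^{\mathcal M}_{\pi^k},\qquad \Sigma_j=\sum_k\mathbb E\big[\chi_k|Z_k|^j\big]\quad(j=1,2).
$$

Lemma 3 shows that

$$
\mathrm{BR}_K\le H\mathcal E_K+H\sqrt{2KI_K}+4H+2\min\Big\{\sqrt{K\Sigma_2},\ \Sigma_1+\sqrt{\mathcal E_K\Sigma_2}\Big\}. \tag{5}
$$

Consider an episode with $\chi_k=1$. Let $\bar{\mathbb E}$ condition on $(\mathcal D_k,\pi^k,\mathcal M,\mathcal M_k)$, so that it averages over a trajectory of $\pi^k$ in $\mathcal M$. Write $r_h,P_h,V_h$ for the mean rewards, transitions and optimal values of $\mathcal M$, and use primes for those of $\mathcal M_k$. Rewards and transitions are evaluated at the visited pair $(s_h,a_h)$. Put

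$$
e_h=r_h'-r_h+(P_h'-P_h)V'_{h+1},\qquad X=\bar{\mathbb E}\sum_h|e_h|.
$$

Since $\pi^k$ is optimal in $\mathcal M_k$,

$$
V_h'(s_h)-P_hV'_{h+1}=r_h+e_h. \tag{6}
$$

Summing (6) under $\bar{\mathbb E}$ gives $Z_k=\bar{\mathbb E}\sum_he_h$. Thus $|Z_k|\le\min\{H,X\}$.

### A.4. Proof of Theorem 2

**Confidence sets.** For a triple $(h,s,a)$ visited $n$ times before episode $k$, put $\ell=L/\max(n,1)$. Let $\hat r$ and $\hat P$ be its empirical mean reward and transition law. A model with data $(r',P',V')$ belongs to $\mathcal C_k$ if, at every visited triple and for every state $y$,

$$
|\hat r-r'|\le\sqrt{\ell/2},\qquad |\hat P(y)-P'(y)|\le\sqrt{2\ell P'(y)}+\ell,
$$

$$
|(\hat P-P')V'_{h+1}|\le\sqrt{2\ell}\,\sigma_{P'}(V'_{h+1})+H\ell.
$$

Given $\mathcal M$, the successive observations at a triple can be read from an i.i.d. sequence. By the inequalities of Hoeffding and Bernstein, the true model violates each condition at a fixed $n$ with probability at most $2e^{-L}$. A union bound over at most $HSAK(S+2)$ conditions gives (4).

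The coordinate condition implies that $t=|\sqrt{\hat P(y)}-\sqrt{P'(y)}|$ satisfies

$$
t\max\{t,\sqrt{P'(y)}\}\le\sqrt{2\ell P'(y)}+\ell.
$$

If $t>2\sqrt\ell$, the right side would be at most $1/\sqrt2+1/4<1$ times the left side. Hence $t\le2\sqrt\ell$, and $\mathbf d_{\rm H}(\hat P,P')\le2\sqrt{S\ell}$ for every model in $\mathcal C_k$.

**One step.** Suppose $\chi_k=1$ and put $U=V'-V$. Omitting stage indices,

$$
(P'-P)V'=(P'-\hat P)V'+(\hat P-P)V+(\hat P-P)U.
$$

Lemma 4(a) gives

$$
\sigma_{P'}(V')\le\sigma_P(V)+\sigma_P(U)+4H\sqrt{S\ell},\qquad |(\hat P-P)U|\le4\sqrt{S\ell}\,\sigma_P(U)+8HS\ell.
$$

Let $\ell_h$ be the value of $\ell$ at the triple visited at stage $h$. Combining these bounds with the confidence conditions yields

$$
|e_h|\le3\sqrt{\ell_h}\,\big(1+\sigma_{P_h}(V_{h+1})\big)+6\sqrt{S\ell_h}\,\sigma_{P_h}(U_{h+1})+16HS\ell_h. \tag{7}
$$

This also holds at a previously unvisited triple, since $|e_h|\le H$ and $L\ge1$.

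**One episode.** The gaps $\gamma_h=V_h(s_h)-r_h-P_hV_{h+1}$ are nonnegative. By telescoping, $\bar{\mathbb E}\sum_h\gamma_h=\Delta_k$ and $\bar{\mathbb E}\sum_h(r_h+\gamma_h)\le H$. By (6), $U_h(s_h)-P_hU_{h+1}=e_h-\gamma_h$. Lemma 4(b) therefore gives

$$
\bar{\mathbb E}\sum_h\sigma^2_{P_h}(V_{h+1})\le2H^2,\qquad \bar{\mathbb E}\sum_h\sigma^2_{P_h}(U_{h+1})\le2H(X+\Delta_k).
$$

Put $\lambda_k=\bar{\mathbb E}\sum_h\ell_h$. From (7) and Cauchy–Schwarz,

$$
X\le8H\sqrt{\lambda_k}+9\sqrt{HS\lambda_k(X+\Delta_k)}+16HS\lambda_k.
$$

Using $9\sqrt{HS\lambda_kX}\le X/2+81HS\lambda_k/2$, we obtain

$$
|Z_k|\le16H\sqrt{\lambda_k}+18\sqrt{HS\lambda_k\Delta_k}+113HS\lambda_k. \tag{8}
$$

We also have $|Z_k|\le147H\sqrt{S\lambda_k}$. This follows from (8) when $S\lambda_k\le1$, and from $|Z_k|\le H$ otherwise.

**All episodes.** Each triple is visited at most once per episode, so

$$
\sum_k\mathbb E\lambda_k\le HSAL(2+\log K)\le\Lambda:=2HSAL^2.
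$$

Set $a=H\sqrt{K\Lambda}$ and $b=HS\Lambda$. The two bounds on $|Z_k|$ give

$$
\Sigma_1\le16a+18\sqrt{b\,\mathrm{BR}_K}+113b,\qquad \Sigma_2\le147^2Hb.
$$

There are $A^{HS}$ deterministic Markov policies, so $I_K\le HS\log A$ and $H\sqrt{2KI_K}\le a$. Thus (5) implies

$$
\mathrm{BR}_K\le H\mathcal E_K+c\big(a+b+\sqrt{bH\mathcal E_K}\big)+36\sqrt{b\,\mathrm{BR}_K}.
$$

The arithmetic–geometric mean inequality first gives $\mathrm{BR}_K\le c(H\mathcal E_K+a+b)$. Substituting this into the last square root gives

$$
\mathrm{BR}_K\le H\mathcal E_K+c\big(a+b+\sqrt{bH\mathcal E_K}\big),
$$

which is the first claim. The second follows from $c\sqrt{bH\mathcal E_K}\le\eta H\mathcal E_K+c^2b/(4\eta)$. ∎

### A.5. Proof of Theorem 3

**A reference predictor.** Fix a stage $h$. Let $x_i$ and $y_i$ be its state–action pair and next state in episode $i$. Let $\upsilon$ be the uniform distribution on $\Theta$ within its affine hull. Define

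$$
\mathcal L_k(\theta)=\prod_{i<k}P_\theta(y_i\mid x_i),\qquad \bar{\mathcal L}_k=\int\mathcal L_k\,d\upsilon,\qquad \hat P_k=\frac1{\bar{\mathcal L}_k}\int P_\theta(\cdot\mid x_k)\,\mathcal L_k(\theta)\,\upsilon(d\theta).
$$

Then $\bar{\mathcal L}_k=\prod_{i<k}\hat P_i(y_i)$.

With $t=1/(K+1)$, the set $(1-t)\theta+t\Theta$ has $\upsilon$-mass at least $t^d$. By linearity and nonnegativity of the densities, the likelihood on this set is at least $(1-t)^K\mathcal L_k(\theta)$. Hence, for all $k\le K+1$ and $\theta\in\Theta$,

$$
\bar{\mathcal L}_k\ge e^{-\Gamma}\mathcal L_k(\theta),\qquad \Gamma=1+d\log(K+1). \tag{9}
$$

Let $\mathbb Q$ be the law of the history when the same algorithm runs against these predictors at every stage. It does not depend on $\mathcal M$. The algorithm's factors cancel in the likelihood ratio, so (9) gives

$$
I_K\le\mathbb I(\mathcal M;\mathcal D_{K+1})\le\mathbb E\,\mathbf d_{\rm KL}\big(\mathbb P(\mathcal D_{K+1}\in\cdot\mid\mathcal M)\,\big\|\,\mathbb Q\big)\le H\Gamma.
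$$

**Confidence sets.** Put

$$
T_{k,h}(\theta)=\sum_{i<k}\mathbf d_{\rm H}^2\big(P_\theta(\cdot\mid x_i),\hat P_i\big),\qquad b_0=\Gamma+2\log(HK^2).
$$

Let $\mathcal C_k$ contain the models with $T_{k,h}(\theta'_h)\le b_0$ for every $h$.

For any two densities, $\int\sqrt{P\hat P}\le\exp(-\mathbf d_{\rm H}^2(P,\hat P)/2)$. Iterated conditioning under the true parameter therefore gives

$$
\mathbb E\Big[\sqrt{\bar{\mathcal L}_k/\mathcal L_k(\theta_h)}\;e^{T_{k,h}(\theta_h)/2}\Big]\le1.
$$

Now (9), Markov's inequality and a union bound over $h$ give (4).

Let $\ell_{k,h}=\mathbf d_{\rm H}^2(P'_h,P_h)$ at the pair visited in episode $k$, and let $\lambda_k=\bar{\mathbb E}\sum_h\ell_{k,h}$. When $\chi_k=1$, the squared Hellinger distances between the two models at the past stage-$h$ pairs sum to at most $4b_0$. Apply Lemma 5 at each stage, replacing the sampled parameter by the true one whenever $\chi_k=0$. This gives

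$$
\sum_k\mathbb E[\chi_k\lambda_k]\le512\,Hb_0\,d\log(1+KD). \tag{10}
$$

**Value errors.** Suppose $\chi_k=1$. Since the rewards are known, Lemma 4 and (6) give

$$
|e_h|\le2\sqrt{\ell_{k,h}}\,\sigma_{P_h}(V'_{h+1})+H\ell_{k,h},\qquad \bar{\mathbb E}\sum_h\sigma^2_{P_h}(V'_{h+1})\le2H(H+X).
$$

Therefore

$$
X\le2\sqrt{2H\lambda_k(H+X)}+H\lambda_k\le3H\sqrt{\lambda_k}+X/2+5H\lambda_k.
$$

Together with $|Z_k|\le\min\{H,X\}$, this implies $|Z_k|\le16H\sqrt{\lambda_k}$. By (10), $\Sigma_2\le cH^3d^2\log^2(2HKD)$. Substitute this bound and $I_K\le H\Gamma$ into (5), using the first entry of the minimum. ∎

### A.6. Technical Lemmas

**Lemma 1.** *In every episode, $\mathbb E_k\Delta_k\le B(1-\beta_k^2)+2\beta_kG_k+2F_k$.*

*Proof.* Fix a history and drop the index $k$. Let $m$ be the measure with density $\sqrt{pq}$, whose total mass is $\beta$. Conditional independence gives $\mathbb E_k\Delta_k=\int pu-\int q\mu$. Since $u$ and $\mu$ take values in $[0,B]$,

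$$
\mathbb E_k\Delta_k=\int_0^B\big[1-p(u\le t)-q(\mu>t)\big]\,dt.
$$

Put $x_t=m(u\le t)$ and $y_t=m(\mu>t)$. By Cauchy–Schwarz, $x_t^2\le p(u\le t)$ and $y_t^2\le q(\mu>t)$. The integrand is therefore at most

$$
1-x_t^2-y_t^2=(1-\beta^2)+2\beta(\beta-x_t-y_t)+2x_ty_t-(\beta-x_t-y_t)^2. \tag{11}
$$

Discard the last term. For the second term,

$$
\int_0^B(\beta-x_t-y_t)\,dt=\int_0^B\big[m(u>t)-m(\mu>t)\big]\,dt=G.
$$

For the third term, Fubini's theorem gives

$$
\int_0^Bx_ty_t\,dt=\iint\sqrt{p(\pi)q(\pi')}\,\sqrt{q(\pi)p(\pi')}\,\big(\mu(\pi)-u(\pi')\big)_+.
$$

Given $\pi^\star=\pi'$, no policy has a larger value than $\pi'$. Thus $u(\pi')\ge W(\pi,\pi')$, and

$$
\big(\mu(\pi)-u(\pi')\big)_+\le|W(\pi,\pi')-\mu(\pi)|.
$$

Since $\iint p(\pi)q(\pi')=1$, Cauchy–Schwarz bounds the double integral by $F$. Integrating (11) proves the claim. ∎

**Lemma 2.** *We have $\sum_{k\le K}\mathbb EF_k^2\le B^2I_K/2$.*

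*Proof.* We follow Russo & Van Roy (2016), using the observed return $J_k\in[0,B]$. Given $\mathcal D_k$, the pair $(\pi^k,\pi^\star)$ has law $q_k\otimes p_k$. The mean of $J_k$ is $W_k(\pi,\pi')$ given $(\pi^k,\pi^\star)=(\pi,\pi')$, and it is $\mu_k(\pi)$ given only $\pi^k=\pi$.

By Pinsker's inequality, the squared difference of these means is at most $B^2/2$ times the KL divergence between the two laws. Averaging gives

$$
\mathbb EF_k^2\le\tfrac{B^2}2\,\mathbb I(\pi^\star;J_k\mid\pi^k,\mathcal D_k)\le\tfrac{B^2}2\,\mathbb I(\pi^\star;\mathcal D_{k+1}\mid\mathcal D_k).
$$

Sum over $k$ with the chain rule. ∎

**Lemma 3.** *In the setting of Section A.3, condition (4) implies (5).*

*Proof.* Let $w_k=\sqrt{p_k(\pi^k)/q_k(\pi^k)}$. By construction,

$$
G_k=\mathbb E_k[w_kZ_k],\qquad \mathbb E_kw_k=\beta_k,\qquad \mathbb E_kw_k^2\le1,\qquad \mathbb E_k(w_k-\beta_k)^2\le\delta_k.
$$

Weighting by $w_k^2$ changes $q_k$ into the restriction of $p_k$ to $\{q_k>0\}$. Hence

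$$
\mathbb E\big[w_k^2\mathbf 1\{\mathcal M_k\notin\mathcal C_k\}\big]\le\mathbb P(\mathcal M\notin\mathcal C_k)\le K^{-2}.
$$

By Cauchy–Schwarz, both $\mathbb E[w_k\mathbf 1\{\mathcal M_k\notin\mathcal C_k\}]$ and $\mathbb E[w_k\mathbf 1\{\mathcal M\notin\mathcal C_k\}]$ are at most $1/K$. It follows that

$$
\sum_k\mathbb E[\beta_kG_k]\le2H+\sum_k\mathbb E\big[w_k\chi_k|Z_k|\big].
$$

Cauchy–Schwarz bounds the last sum by $\sqrt{K\Sigma_2}$. Since $w_k\le1+|w_k-\beta_k|$, that sum is also at most $\Sigma_1+\sqrt{\mathcal E_K\Sigma_2}$. Finally, sum Lemma 1 over episodes and use $2\sum_k\mathbb EF_k\le H\sqrt{2KI_K}$, which follows from Lemma 2. ∎

The next two estimates are standard. Part (b) is stated in this form by Goo & Hong (2026).

**Lemma 4.** *(a) If $f$ takes values in an interval of length $R$ and $z=\mathbf d_{\rm H}(P,Q)$, then*

$$
|(Q-P)f|\le2z\,\sigma_P(f)+Rz^2,\qquad \sigma_Q(f)\le\sigma_P(f)+Rz.
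$$

*(b) If the functions $f_h$ are fixed under $\bar{\mathbb E}$, with $|f_h|\le H$ and $f_{H+1}=0$, then*

$$
\bar{\mathbb E}\sum_h\sigma^2_{P_h}(f_{h+1})\le2H\,\bar{\mathbb E}\sum_h|f_h(s_h)-P_hf_{h+1}|.
$$

*Proof.* For (a), put $g=f-Pf$, so that $|g|\le R$. The first bound follows by integrating $g$ against

$$
Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2.
$$

The second follows from $\sigma_Q(f)\le\|\sqrt Q\,g\|_2\le\|\sqrt P\,g\|_2+Rz$.

For (b), expand the variances and shift the stage index. The left side is then at most $\bar{\mathbb E}\sum_h[f_h(s_h)^2-(P_hf_{h+1})^2]$. Factor each difference of squares. ∎

**Lemma 5.** *Let $b\ge1$, let $x_1,\dots,x_K$ be state–action pairs, and let $\theta,\theta^1,\dots,\theta^K\in\Theta$. Suppose that, for every $k$,*

$$
\sum_{i<k}\mathbf d_{\rm H}^2\big(P_{\theta^k}(\cdot\mid x_i),P_\theta(\cdot\mid x_i)\big)\le b.
$$

*Then*

$$
\sum_{k\le K}\mathbf d_{\rm H}^2\big(P_{\theta^k}(\cdot\mid x_k),P_\theta(\cdot\mid x_k)\big)\le128\,bd\log(1+KD).
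$$

*Proof.* Write $\phi_k=\phi(\cdot\mid x_k)$, $P_k=\langle\phi_k,\theta\rangle$ and $v_k=\theta^k-\theta$. With the convention $0/0=0$, put

$$
f_i(v)=\int\frac{\langle\phi_i,v\rangle^2}{P_i+|\langle\phi_i,v\rangle|}.
$$

For $z,z'\ge0$, we have $\tfrac12(z+|z'-z|)\le(\sqrt z+\sqrt{z'})^2\le4(z+|z'-z|)$. Therefore

$$
\tfrac14f_i(v_k)\le\mathbf d_{\rm H}^2\big(P_{\theta^k}(\cdot\mid x_i),P_i\big)\le2f_i(v_k). \tag{12}
$$

Define increasing matrices $Q_k$ and weight functions $\omega_k$ by

$$
Q_1=\tfrac18\mathrm{Id},\qquad \omega_k(y)=\|\phi_k(y)\|_{Q_k^{-1}},\qquad Q_{k+1}=Q_k+\frac1{16b}\int\frac{\phi_k\phi_k^\top}{P_k+\omega_k}.
$$

We claim that $\|v_k\|_{Q_k}\le1$. Otherwise, put $v=v_k/\|v_k\|_{Q_k}$. Then $\|v\|\le2$, and $|\langle\phi_i,v\rangle|\le\omega_i$ for all $i<k$. Since $z\mapsto z^2/(P_i+z)$ is increasing, $f_i(v)\le f_i(v_k)$. The hypothesis and (12) now give the contradiction

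$$
1=\|v\|^2_{Q_k}\le\frac12+\frac1{16b}\sum_{i<k}f_i(v_k)\le\frac34.
$$

The claim implies $|\langle\phi_k,v_k\rangle|\le\omega_k$, so

$$
f_k(v_k)\le\int\frac{\omega_k^2}{P_k+\omega_k}=16b\,\tau_k,\qquad \tau_k:=\operatorname{tr}\big(Q_k^{-1}(Q_{k+1}-Q_k)\big).
$$

By (12) and $\mathbf d_{\rm H}^2\le2$, the $k$th term of the desired sum is at most

$$
32b\min(1,\tau_k)\le64b\log(1+\tau_k)\le64b\log\frac{\det Q_{k+1}}{\det Q_k}.
$$

It remains to bound the final determinant. Since $\omega_k\ge\|\phi_k\|/\sqrt{\|Q_k\|}$, we have $\|Q_{k+1}\|\le\|Q_k\|+\frac D{16}\sqrt{\|Q_k\|}$. Thus $\sqrt{\|Q_k\|}$ grows by at most $D/32$ per step, and

$$
\det Q_{K+1}/\det Q_1\le(1+KD)^{2d}.
$$

Telescoping the logarithms completes the proof. ∎
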